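# Feature-free Low-Rank Reinforcement Learning via a Nonlinear Cayley–Hamilton Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with a simulator in discounted MDPs whose (state, action) value functions, taken over all deterministic policies, span an unknown space of dimension at most $d$. This includes every MDP whose transition kernel has rank less than $d$. The planner receives no features, no function class and no optimization oracle. We show that it can still act $\varepsilon$-optimally with $(dAH\log(e/\varepsilon))^{O(d)}/\varepsilon^2$ queries per decision, where $A$ is the number of actions and $H=1/(1-\gamma)$. The bound involves neither the number of states nor any coherence, spikiness or condition number. We also prove a lower bound of $(AH)^{\Omega(d)}/\varepsilon^2$ for $d\ge6$ and $H\ge d^3$. The main tool is a nonlinear analogue of the Cayley–Hamilton theorem, which expresses the optimal value function exactly through $d$ nested Bellman residuals with bounded coefficients. A second algorithm, based on policy iteration with CUR-like anchors, runs in time $(dAH/\varepsilon)^{O(d)}$ and requires the low-rank structure to hold only approximately.

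## 1 Introduction

Without structure, near-optimal control of a Markov Decision Process (MDP) is expensive in one of two ways. Tabular methods pay for each of the $S$ states. Lookahead methods avoid $S$, but pay exponentially in the effective horizon $H$ [13]. Low-rank structure is a natural candidate for avoiding both costs.

Existing results achieve this only when the learner is told a great deal about the structure. It receives either the features [21, 23] or a small class of models, value functions or policies [1, 6, 12, 15]. Stojanovic, Jedra and Proutiere [19] stress that the class-based bounds lose their advantage when the class is unrestricted, and that the algorithms usually need strong oracles. Their algorithm LoRa-PI needs neither a class nor an oracle, but its cost is linear in $S$. This leaves a basic question: *is low rank by itself enough to remove the dependence on $S$ at a cost polynomial in $H$?*

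We show that it is, if rank is measured across policies and the simulator is available when decisions are made. The *value rank* of an MDP is the dimension of the span of all its value functions $Q^\pi$. An upper bound $d$ on this rank is the only structural information our algorithms use.

**Contributions.**

*1. A nonlinear Cayley–Hamilton theorem.* The zero of a bi-Lipschitz map in dimension $d$ can be reached with $d$ evaluations of the map and linear combinations. The coefficients are bounded in terms of $d$ and the bi-Lipschitz constant alone (Theorem 1).

*2. Planning without features.* Our algorithm MKE (Multilevel Krylov Estimation) estimates any entry of $Q^\star$ with $(dAH\log(e/\varepsilon))^{O(d)}/\varepsilon^2$ queries (Theorem 2). To our knowledge, no published bound for general low-rank kernels is both independent of $S$ and polynomial in $H$ at fixed rank without features or a function class.

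*3. Computation and approximate rank.* Our second algorithm, Anchor-PI, runs in time $(dAH/\varepsilon)^{O(d)}$. It tolerates an entry-wise deviation from low rank that is polynomial in $\varepsilon/(dH)$ (Theorem 3).

*4. A lower bound.* An exponent linear in $d$ is necessary for both $A$ and $H$, even for low-rank kernels and with an unrestricted generative model (Theorem 4).

| Method | Side information | Structure | Output | Cost |
|---|---|---|---|---|
| Sparse sampling [13] | none | none | planner | $(AH/\varepsilon)^{\widetilde O(H)}$ |
| LoRa-PI [19] | none | each $Q^\pi$ low-rank, well conditioned, not spiky | policy | $(S+A)\,\mathrm{poly}(H)/\varepsilon^2$ |
| Confident PI [21, 23] | features | value rank | policy | $\mathrm{poly}(d,H,1/\varepsilon)$ |
| Huang and Cheng [12] | model class $\Theta$, oracle | kernel rank | policy | $H^3dA\log\lvert\Theta\rvert/\varepsilon^2$ episodes |
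| Dann et al. [6] | policy class $\Pi$ | kernel rank | best in $\Pi$ | $(AH)^{O(d)}\log\lvert\Pi\rvert/\varepsilon^2$ episodes |
| **MKE** | $d$ | value rank | planner | $(dAH)^{O(d)}/\varepsilon^2$ |
| **Lower bound** | $d$ | kernel rank, $d\ge 6$, $H\ge d^3$ | planner | $(AH)^{\Omega(d)}/\varepsilon^2$ |

*Table 1. Logarithmic factors are omitted; for MKE the factor is $\log^{O(d)}(e/\varepsilon)$. A planner pays its cost at each decision.*

**Notation.** For functions on a finite set, $\|\cdot\|$ is the supremum norm and $\mathrm{dist}$ is the associated distance. Operators carry the induced norm. Inequalities and absolute values are entry-wise. We write $\mathbf 1_s$ and $\mathbf 1_{\mathcal B}$ for indicator functions. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 2 Related Work

**Low-rank MDPs.** One line of work assumes that value functions have low rank as $S\times A$ matrices, and completes them from anchor rows and columns [17, 18, 19]. Anchor-PI transfers the combination of anchors and policy iteration used in [19] to a different matrix, whose columns are indexed by policies.

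A second line assumes a low-rank kernel and a realizable model class [1], for which nearly optimal rates are now known [12]. Resets weaken the requirements on the class [15]. Krishnamurthy, Li and Sekhari [14] identify latent states by rolling out test policies. They need no decoder class, but they do need a policy class and an exploratory reset distribution.

The closest work is that of Dann et al. [6]. They combine uniform exploration with the linear Cayley–Hamilton theorem to evaluate every policy in a given class. Proposition 1 builds on this idea. Taking their class to be all policies gives $\log|\Pi|=S\log A$, and Theorem 1 is what lets us dispense with the class. Our hard instance borrows their chain with geometric holding times. Their lower bound concerns episodes without resets, and ours needs a further recursive mechanism to withstand a simulator.

**Linear value functions.** Value rank $d$ is linear $q^\pi$-realizability with the features withheld. With known features, planning has polynomial cost [21, 23], and we borrow the restart mechanism of those algorithms. Weisz, György and Szepesvári [22] showed that states at which all actions are equivalent can be skipped. Lemma 1 uses the same idea. Features generated from Bellman residuals go back to work on policy evaluation [16].

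**Nested simulation.** We use multilevel Monte Carlo [9], whose extension to repeatedly nested expectations is studied in [20]. Applied directly to Bellman equations, it has cost polynomial in $1/\varepsilon$, with an exponent depending on $\gamma$ and $A$ [4].

## 3 Preliminaries

### 3.1 MDPs of low value rank

The state space $\mathcal S$ is finite and arbitrarily large. There are $A\ge2$ actions, and $\mathcal Z=\mathcal S\times\mathcal A$. Rewards lie in $[0,1]$ and have mean $r$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

We view the kernel as an operator $P:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal Z}$. A stationary, possibly randomized, policy acts by $(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$. Thus $Q^\pi=(I-\gamma P\pi)^{-1}r$ and $V^\pi=\pi Q^\pi$. Set $G^\pi=\gamma(I-\gamma P\pi)^{-1}P$. Subtracting Bellman equations gives

$$Q^{\pi'}-Q^\pi=G^{\pi'}(\pi'-\pi)Q^\pi=G^\pi(\pi'-\pi)Q^{\pi'}.\tag{1}$$

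**Definition 1 (Value rank).** The value space is $\Phi=\mathrm{span}\{Q^\pi:\pi\text{ deterministic}\}$, and the value rank is $\dim\Phi$. The MDP has $\zeta$-approximate value rank at most $d$ if all these $Q^\pi$ are within distance $\zeta$ of one subspace of dimension at most $d$.

Since $Q^\pi=r+\gamma PV^\pi$, a kernel of rank $k$ gives value rank at most $k+1$, whatever the rewards. By (1), the same bound holds for an arbitrary kernel if actions matter at only $k$ states.

Value rank is not comparable with the rank used in [19]. If every transition leads to an absorbing state without reward, the value rank is at most one, although $Q^\pi=r$ may have large matrix rank. Conversely, every two-action MDP has rank at most two in the sense of [19]. That notion alone therefore cannot give a bound free of $S$ and polynomial in $H$, by Theorem 4.

### 3.2 Planning with a simulator

A query $(s,a)$ returns an independent reward and next state. Our algorithms start from a given pair $z_0=(s_0,a_0)$ and query only states they have already seen.

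A *planner* receives a state, makes queries and returns an action. It is $\varepsilon$-optimal if the stationary randomized policy $\pi$ that it induces satisfies $V^\pi\ge V^\star-\varepsilon$ at every state [13].

To build a planner, it suffices to estimate entries of $Q^\star$. At state $s$, estimate each $Q^\star(s,a)$ with accuracy $\varepsilon/(4H)$ and failure probability $\varepsilon/(2AH^2)$, and play the best estimate. Then $V^\star-\pi Q^\star\le\varepsilon/H$ everywhere. Summing along trajectories gives $V^\star-V^\pi\le\varepsilon$.

A *rollout* of $\pi$ from $z$ draws $\tau\ge1$ with $\mathbb P(\tau=t)=(1-\gamma)\gamma^{t-1}$. It then makes $\tau$ successive transitions, starting at $z$ and following $\pi$. We have $\mathbb E\tau=H$. The last reward multiplied by $H$ is an unbiased estimate of $Q^\pi(z)$ with values in $[0,H]$. The endpoint $s_\tau$ satisfies

$$(G^\pi v)(z)=\gamma H\,\mathbb E\,v(s_\tau).\tag{2}$$

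### 3.3 The nesting issue

Without features, a value function can be evaluated at a new state only by simulating from that state. Every step of value iteration or policy iteration then adds one layer of nested simulation, and the cost is exponential in the number of layers. Both of our algorithms reduce this number from about $H$ to $O(d)$. They do so by writing later iterates as linear combinations of a few earlier ones. The difficulty is that large coefficients would amplify the simulation noise.

## 4 Multilevel Krylov Estimation

In this section the value rank is at most $d$.

### 4.1 A residual that preserves the value space

The Bellman operator $\mathcal TQ=r+\gamma P\max_aQ(\cdot,a)$ need not preserve $\Phi$, so we precondition it. Let $u$ be the uniform policy, let $G=G^u$, and put $\Delta Q=\max_aQ(\cdot,a)-uQ$. Define

$$F(Q)=(I-\gamma Pu)^{-1}(\mathcal TQ-Q)=Q^u-Q+G\Delta Q.\tag{3}$$

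Then $F(Q^\star)=0$. Call a state $s$ *flat* if every $f\in\Phi$ is constant on $\{s\}\times\mathcal A$.

**Lemma 1.** (i) For every stationary $\pi$, the function $Q^\pi$ is a convex combination of value functions of deterministic policies. (ii) If $v$ vanishes at all flat states, then $Gv\in\Phi$. Consequently $F(\Phi)\subseteq\Phi$.

**Lemma 2.** For all $Q,Q'$, there is a policy $\pi$ such that
$$F(Q')-F(Q)=M(Q-Q'),\qquad M=I-G(\pi-u).$$
Moreover $M\Phi\subseteq\Phi$, $\|M\|\le2H$ and $\|M^{-1}\|\le2H$.

Both lemmas are proved in Appendix A. Lemma 1(i) is due to [5].

### 4.2 A nonlinear Cayley–Hamilton theorem

**Theorem 1.** Let $X$ be a real normed space of dimension at most $d$, and let $L\ge1$. Suppose that $F:X\to X$ satisfies
$$L^{-1}\|x-y\|\le\|F(x)-F(y)\|\le L\|x-y\|\qquad\text{for all }x,y,$$
and that $F(x^\star)=0$. Then there are real numbers $c_{ji}$, for $0\le i<j\le d$, with $|c_{ji}|\le(12dL^4)^{j-i}$, such that the recursion
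$$x_0=0,\qquad x_j=\sum_{i<j}c_{ji}F(x_i)$$
ends at $x_d=x^\star$.

The proof is in Appendix B. For affine $F$, termination in $d$ steps is the familiar property of Krylov methods. In general, the vectors $F(x_i)$ can have arbitrarily different sizes. The coefficients remain bounded because each $F(x_i)$ is chosen to have the size of the error that is still to be corrected.

Set $B=12d(2H)^4$. Call $c$ *admissible* if $|c_{ji}|\le B^{j-i}$ for all $i<j$, and define

$$Q_0^c=0,\qquad Q_j^c=\sum_{i<j}c_{ji}F(Q_i^c).\tag{4}$$

All these functions belong to $\Phi$. By Lemmas 1 and 2, Theorem 1 applies on $\Phi$ with $L=2H$, so $Q_d^c=Q^\star$ for some admissible $c$. The simulator thus supplies its own realizable function class, which has $d(d+1)/2$ parameters and nesting depth $d$.

### 4.3 Certifying a candidate

Let $W$ be the stochastic matrix on $\mathcal Z$ that performs a rollout of $u$ and draws a uniform action at its endpoint. Let $\nu=\frac1d\sum_{k=0}^{d-1}W^k(z_0,\cdot)$ and $\Lambda=d(6AH^2)^d$.

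**Proposition 1.** Every $Q\in\Phi$ satisfies $|Q(z_0)-Q^\star(z_0)|\le\Lambda\,\mathbb E_{z\sim\nu}|F(Q)(z)|$.

The proof is in Appendix A. Uniformly random actions therefore explore well enough to test any candidate.

### 4.4 The algorithm

Write $\ell(c)=\mathbb E_\nu|F(Q_d^c)|$. MKE uses a finite grid $\mathcal C$ of admissible coefficients, specified in Appendix C.

*Phase 1. Data collection.* Run independent copies of the multilevel estimators of $Q_d^c(z_0)$ and $\ell(c)$ constructed in Appendix C. Their queries do not depend on $c$, so one data set serves the entire grid.

*Phase 2. Selection.* For every $c\in\mathcal C$, take medians over the copies. Choose the $\hat c$ with the smallest estimated $\ell(c)$, and return the estimate of $Q_d^{\hat c}(z_0)$.

**Theorem 2.** Let $\varepsilon,\delta\in(0,1]$. In every MDP of value rank at most $d$, MKE estimates $Q^\star(z_0)$ within $\varepsilon$ with probability at least $1-\delta$. Its expected number of queries is at most
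$$\big(dAH\log(e/\varepsilon)\big)^{O(d)}\,\frac{\log(e/\delta)}{\varepsilon^2}.$$
In particular, there is an $\varepsilon$-optimal planner that uses $(dAH\log(e/\varepsilon))^{O(d)}/\varepsilon^2$ expected queries per decision.

The grid search takes expected time $(dAH/\varepsilon)^{O(d^3)}\log(e/\delta)$, which is polynomial for fixed $d$. The next section reduces this exponent to $O(d)$, at the price of a worse dependence of the query count on $\varepsilon$.

## 5 Anchored Policy Iteration

Consider the matrix with entries $Q^\pi(z)$, whose rows are pairs $z$ and whose columns are policies $\pi$. Anchor-PI maintains a set $\mathcal I$ of anchor rows and a set $\mathcal J$ of anchor columns. It fits each new column by the anchor columns, using only the anchor rows, and then searches for a row where a fit fails. The two sets grow much as the observation table does in Angluin's algorithm for automata [2].

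The parameters are
$$\eta=\frac{\varepsilon}{20dH^2},\quad K=\frac d\eta,\quad\theta=\frac{\eta}{6K},\quad\lambda=\frac{3\theta}{H},\quad n=\Big\lceil\frac1\eta\Big\rceil,\quad m=7d+1,\quad p=\frac{\lambda}{HA(n+1)}.$$
We write $\widehat Q_t(z)$ for a rollout estimate of $Q^{\pi_t}(z)$ with accuracy $\theta/(2K)$.

**Algorithm (Anchor-PI).** Start with $\mathcal I=\emptyset$ and run the following round. Abort if $|\mathcal I|$ or $|\mathcal J|$ ever exceeds $7d$.

1. Set $\mathcal J=\emptyset$ and $\pi_1=u$. For $t=1,\dots,n$, perform two steps.
   - *(Policy evaluation.)* By linear programming, seek $w_t\in\mathbb R^{\mathcal J}$ with $\|w_t\|_1\le K$ and $|\widehat Q_t(z)-\sum_iw_{t,i}\widehat Q_i(z)|\le2\theta$ for all $z\in\mathcal I$. If there is none, add $t$ to $\mathcal J$ and let $w_t$ be the unit vector at $t$. Write $\widetilde Q_t=\sum_iw_{t,i}Q^{\pi_i}$.
   - *(Policy improvement.)* Define $\pi_{t+1}$ as the following randomized procedure. At state $s$, estimate each $\widetilde Q_t(s,a)$ using $\lceil4AK^2H^2/\eta^2\rceil$ fresh rollouts of each anchor policy in $\widetilde Q_t$. Play an action with the largest estimate.
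2. *(Exploration.)* Run $\lceil p^{-m}\log(8m)\rceil$ probes from $s_0$. A probe has $m$ consecutive legs. Each leg draws an action $a$ and an index $t\le n+1$ uniformly, and rolls out $\pi_t$ from the current state and $a$. Record $s_0$ and the endpoints of all legs.
3. *(Testing.)* If $|\widehat Q_t(s,a)-\sum_iw_{t,i}\widehat Q_i(s,a)|>2\eta$ for some recorded $s$, some $a$ and some $t\le n$, add one such pair $(s,a)$ to $\mathcal I$ and begin a new round. Otherwise return $\frac1n\sum_{t\le n}\widehat Q_t(z_0)$.

**Theorem 3.** Let $\varepsilon\in(0,1]$. Suppose that the MDP has $\zeta$-approximate value rank at most $d$, with $\zeta\le(\varepsilon/(20dH^2))^7$. Then Anchor-PI estimates $Q^\star(z_0)$ within $\varepsilon$ with probability at least $3/4$. Its expected number of queries and arithmetic operations is $(dAH/\varepsilon)^{O(d)}$.

The proof is in Appendix D. The median of $O(\log(e/\delta))$ runs has confidence $1-\delta$, and §3.2 then yields a planner. Although the cost is exponential in $d$, the tolerated deviation $\zeta$ is only polynomially small.

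## 6 Lower Bound

**Theorem 4.** Let $A\ge2$, $m\ge1$, $H\ge2m^2$ and $0<\varepsilon\le H/1000$. Consider the MDPs with $A$ actions, effective horizon $H$ and a kernel of rank at most $3m+2$. Any algorithm that estimates $Q^\star(z_0)$ within $\varepsilon$ with probability at least $3/4$ on all of them has worst-case expected query count
$$\Omega\!\left(\Big(\frac{AH}{8m^2}\Big)^{m}\frac{H^2}{\varepsilon^2}\right).$$
The same holds for any $\varepsilon$-optimal planner. Both statements remain true if arbitrary states may be queried.

The proof is in Appendix E. For $d\ge6$ and $H\ge d^3$, take $m=\lfloor d/3\rfloor-1$, so that $8m^2\le H^{2/3}$. For $\varepsilon\le\min\{1,H/1000\}$, Theorems 2 and 4 then show that the query complexity at value rank $d$ is
$$(AH)^{\Theta(d)}/\varepsilon^2,$$
up to a factor $\log^{O(d)}(e/\varepsilon)$.

## 7 Conclusion

Low value rank alone makes discounted planning independent of the number of states and polynomial in the horizon. The price of not knowing the features is an exponent linear in the rank.

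The guarantees concern time-homogeneous MDPs and use the simulator at decision time. Some such access is needed, since even at value rank one an unqueried state may have an arbitrary best action. We have not determined the constant in the exponent or the necessary power of $\log(1/\varepsilon)$. It also remains open whether one algorithm can combine the query bound of MKE with the running time and robustness of Anchor-PI.

## Appendix A. Analysis of the Residual Map

### A.1 Proof of Lemma 1

(i) Suppose that $\pi$ randomizes at $s$. Let $\pi_a$ play $a$ at $s$ and agree with $\pi$ elsewhere. By the second form of (1), $Q^{\pi_a}-Q^\pi$ is a multiple of the nonnegative vector $G^\pi\mathbf 1_s$. By the first form, it is nonnegative when $a$ maximizes $Q^\pi(s,\cdot)$ and nonpositive when $a$ minimizes it. Hence $Q^\pi$ lies on the segment joining two of the $Q^{\pi_a}$. Induct on the number of states at which $\pi$ randomizes.

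(ii) It suffices to show that $G\mathbf 1_s\in\Phi$ for every non-flat $s$. For such an $s$, there are a deterministic $\pi$ and actions $a,b$ with $Q^\pi(s,a)\ne Q^\pi(s,b)$. Put $\pi_t=(1-t)u+t\pi$. The function $t\mapsto Q^{\pi_t}(s,a)-Q^{\pi_t}(s,b)$ is rational and nonzero at $t=1$. It is therefore nonzero for all small $t>0$.

For such $t$, obtain $\pi_t'$ from $\pi_t$ by moving probability $t$ from $b$ to $a$ at state $s$. Then $(\pi_t'-\pi_t)Q^{\pi_t}$ is a nonzero multiple of $\mathbf 1_s$. By (1) and part (i), $G^{\pi_t'}\mathbf 1_s\in\Phi$. As $t\to0$ we have $\pi_t'\to u$. Since $\Phi$ is closed, $G\mathbf 1_s\in\Phi$.

Finally, if $Q\in\Phi$, then $\Delta Q$ vanishes at flat states. All three terms on the right of (3) thus belong to $\Phi$. ∎

### A.2 Proof of Lemma 2

At each state, $\max_aQ(s,a)-\max_aQ'(s,a)$ lies between the minimum and the maximum of $(Q-Q')(s,\cdot)$. It therefore equals $(\pi(Q-Q'))(s)$ for a suitable policy $\pi$. This gives $\Delta Q-\Delta Q'=(\pi-u)(Q-Q')$, and the identity follows from (3).

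For $f\in\Phi$, the function $(\pi-u)f$ vanishes at flat states, so $Mf\in\Phi$. Finally,
$$M=(I-\gamma Pu)^{-1}(I-\gamma P\pi).$$
For any policy $\pi'$, the matrix $I-\gamma P\pi'$ has norm at most $2$ and an inverse of norm at most $H$. Both norm bounds follow. ∎

### A.3 Proof of Proposition 1

Lemma 2 gives $Q^\star-Q=M^{-1}F(Q)$, with $F(Q)\in\Phi$. The restriction of $M$ to $\Phi$ has at most $d$ complex eigenvalues $\mu_i$, counted with multiplicity, and $|\mu_i|\ge1/(2H)$. By the Cayley–Hamilton theorem, $\prod_i(I-M/\mu_i)=0$ on $\Phi$. Expanding the product, we obtain on $\Phi$
$$M^{-1}=\sum_{k<d}b_kM^k,\qquad\sum_k|b_k|\le(1+2H)^d\le(3H)^d.$$

We have $|\pi(a|s)-u(a|s)|\le A\,u(a|s)$, and $Gu=\gamma HW$ by (2). Hence $|Mf|\le(I+AHW)|f|$ for every $f$. For $k<d$, this implies
$$|M^kf|\le(2AH)^d\sum_{l<d}W^l|f|.$$
Combine the two bounds with $f=F(Q)$ and evaluate at $z_0$. ∎

## Appendix B. Proof of Theorem 1

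We use two classical facts.

- A $k$-dimensional subspace of a normed space is the range of a linear projection of norm at most $k$. This follows from Auerbach's lemma [8] and the Hahn–Banach theorem.
- Let $D$ be a closed ball centred at $0$ in a finite-dimensional normed space $E$. Suppose that a continuous map $g:D\to E$ is homotopic to an odd map through maps that do not vanish on $\partial D$. Then $g$ has a zero. This is Borsuk's theorem together with the homotopy invariance of the degree [7, §§3–4].

The next lemma is a quantitative form of the usual proof of invariance of domain.

**Lemma 3.** Let $E$ be a subspace of $X$ with $e=\mathrm{dist}(x^\star,E)>0$. There is $x\in E$ such that
$$\|x-x^\star\|\le5L^2e\qquad\text{and}\qquad\mathrm{dist}(F(x),E)\ge\frac e{dL}.$$

*Proof.* If $E=\{0\}$, take $x=0$. Otherwise let $y\in E$ be nearest to $x^\star$, and let $D=\{w\in E:\|w\|\le4L^2e\}$. Every point of $y+D$ satisfies the first inequality. Suppose that none satisfies the second.

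Since $\dim E\le d-1$, there is a projection $R$ onto $E$ with $\|I-R\|\le d$. Put $g(w)=RF(y+w)$. For $w\in D$,
$$\|g(w)-F(y+w)\|\le d\,\mathrm{dist}(F(y+w),E)<e/L.\tag{5}$$
Also $\|F(y+w)\|\ge\|y+w-x^\star\|/L\ge e/L$. Thus $g$ has no zero in $D$. Moreover, (5) gives $\|g(0)\|<Le+e/L\le2Le$.

For $t\in[0,1]$, define
$$g_t(w)=g\Big(\frac w{1+t}\Big)-g\Big(\frac{-tw}{1+t}\Big)+(1-t)g(0).$$
If $w\in\partial D$, the first two arguments are at distance $4L^2e$. By (5), the difference of the first two terms has norm greater than $4Le-2e/L\ge2Le$. Hence $g_t$ does not vanish on $\partial D$. But $g_0=g$ and $g_1$ is odd, so $g$ has a zero. This is a contradiction. ∎

**Construction.** Start from $E_0=\{0\}$, and write $e_j=\mathrm{dist}(x^\star,E_j)$. While $e_j>0$, let $x_j\in E_j$ be given by Lemma 3, and set
$$f_j=F(x_j),\qquad E_{j+1}=E_j+\mathbb Rf_j.$$
The dimension increases at every step, so $e_k=0$ for some $k\le d$. Set $x_k=x^\star$. The sequence $e_j$ is nonincreasing, $x_0=0$, and for $j<k$,
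$$\|f_j\|\le5L^3e_j,\qquad\mathrm{dist}(f_j,E_j)\ge\frac{e_j}{dL}.\tag{6}$$

**Bounding the coefficients.** Let $1\le j\le k$ and $w=\sum_{i<j}a_if_i\in E_j$. By (6),
$$|a_{j-1}|\le\frac{dL\|w\|}{e_{j-1}},\qquad\|w-a_{j-1}f_{j-1}\|\le(1+5dL^4)\|w\|\le6dL^4\|w\|.$$
Removing the terms one at a time gives
$$|a_i|\le dL\,(6dL^4)^{j-1-i}\,\frac{\|w\|}{e_i}.$$

Apply this to the increment $w=x_j-x_{j-1}$. For every $i<j$,
$$\|w\|\le5L^2(e_j+e_{j-1})\le10L^2e_i.$$
The scale $e_i$ cancels, so the coefficient of $f_i$ in this increment is at most $10dL^3(6dL^4)^{j-1-i}$ in absolute value. Summing the increments yields $x_j=\sum_{i<j}c_{ji}f_i$ with
$$|c_{ji}|\le12dL^3(6dL^4)^{j-1-i}\le(12dL^4)^{j-i}.$$
For $k<j\le d$, take $c_{ji}=c_{ki}$ if $i<k$, and $c_{ji}=0$ otherwise. ∎

## Appendix C. Query Complexity of MKE

### C.1 The estimators

Fix an integer $J\ge1$. Call a function $h$ *$(\sigma,\kappa)$-estimable* if $\|h\|\le\sigma$ and the following holds. For every point $x$ and every $n\in\{1,2,4,\dots,2^{J-1}\}$, there is an estimator $\hat h_n(x)$ of $h(x)$ that has root-mean-square error at most $\sigma/\sqrt n$ and uses at most $\kappa n$ expected queries. We use the same term for a single number.

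By Minkowski's inequality, if each $h_i$ is $(\sigma_i,\kappa_i)$-estimable, then $\sum_ia_ih_i$ is $(\sum_i|a_i|\sigma_i,\sum_i\kappa_i)$-estimable. The next lemma is the standard multilevel construction [9].

**Lemma 4.** Let $h$ be $(\sigma,\kappa)$-estimable, and let $X$ be a random point that can be drawn with at most $\kappa'$ expected queries. Then $\mathbb Eh(X)$ is $(4\sqrt J\sigma,\,2J(\kappa+\kappa'))$-estimable.

*Proof.* Put $\hat h_{1/2}=0$. Using independent copies $X_{li}$ of $X$ and fresh queries for every term, form
$$\sum_{l=0}^{\log_2n}\frac{2^l}n\sum_{i=1}^{n/2^l}\big(\hat h_{2^l}(X_{li})-\hat h_{2^{l-1}}(X_{li})\big).$$
The expectation telescopes to $\mathbb E\hat h_n(X)$, so the bias is at most $\sigma/\sqrt n$. A difference at level $l$ has second moment at most $9\sigma^22^{-l}$. Each of the at most $J$ levels therefore contributes variance at most $9\sigma^2/n$. Each level uses at most $n(\kappa'+\frac32\kappa)$ expected queries. ∎

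Set $\alpha=20BH\sqrt{AJ}$ and $\beta=8AJ$.

**Lemma 5.** For every admissible $c$, the function $Q_j^c$ is $(\alpha^j,H\beta^j)$-estimable, and $\ell(c)$ is $(\alpha^{d+2},H\beta^{d+2})$-estimable. The queries made by these estimators do not depend on $c$.

*Proof.* Averaging rollouts shows that $Q^u$ is $(H,H)$-estimable. Suppose that $Q$ is $(\sigma,\kappa)$-estimable, with $\sigma\ge1$ and $\kappa\ge H$.

Estimate $\Delta Q(s)$ by substituting estimates of the $A$ values $Q(s,a)$. The error is at most twice the largest of the $A$ errors, so $\Delta Q$ is $(2\sqrt A\sigma,A\kappa)$-estimable. By (2) and Lemma 4, $G\Delta Q$ is $(8H\sqrt{AJ}\sigma,\,2J(A\kappa+H))$-estimable. By (3),
$$F(Q)\text{ is }\Big(\frac{\alpha\sigma}{2B},\ \frac{\beta\kappa}2\Big)\text{-estimable}.\tag{7}$$

The claim for $Q_j^c$ is trivial when $j=0$. It follows for all $j$ by induction from (4) and (7), because
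$$\sum_{i<j}B^{j-i}\frac{\alpha^{i+1}}{2B}\le\alpha^j,\qquad\sum_{i<j}\frac{H\beta^{i+1}}2\le H\beta^j.$$

Taking absolute values does not increase estimation errors, and a draw from $\nu$ uses at most $dH$ expected queries. Applying (7) and Lemma 4 once more gives the claim for $\ell(c)$. Throughout, $c$ enters only through the linear combinations in (4), and never affects which queries are made. ∎

### C.2 Proof of Theorem 2

Let $\xi=\varepsilon/(4\Lambda)$. Choose the least $J$ such that $2^{J-1}\ge4\alpha^{2d+4}/\xi^2$, recalling that $\alpha$ depends on $J$. Then
$$J=O(d\log(dAH/\varepsilon)),\qquad2^{J-1}\le8\alpha^{2d+4}/\xi^2.$$

**The grid.** Let $h=\xi/(2H\alpha^d)$. Let $\mathcal C$ consist of all $c$ with $c_{ji}/B^{j-i}\in h\mathbb Z\cap[-1,1]$. Then $|\mathcal C|\le(3/h)^{d^2}=(dAH/\varepsilon)^{O(d^3)}$.

Let $c^\star$ be admissible with $Q_d^{c^\star}=Q^\star$. Choose $c\in\mathcal C$ with $|c_{ji}-c_{ji}^\star|\le hB^{j-i}$, and put $D_j=\|Q_j^c-Q_j^{c^\star}\|$. The map $F$ is $2H$-Lipschitz, $\|F(0)\|\le H$, and $\|Q_i^c\|\le\alpha^i$. Hence $\|F(Q_i^c)\|\le3H\alpha^i$, and
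$$D_j\le\sum_{i<j}B^{j-i}\big(3Hh\alpha^i+2HD_i\big).$$
Since $\alpha\ge20BH$, induction gives $D_j\le h\alpha^j$. This grid point therefore satisfies $\ell(c)\le2HD_d\le\xi$.

**Accuracy.** Use the estimators of Lemma 5 with $n=2^{J-1}$. By Markov's inequality applied to the squared error, each is within $\xi$ of its target with probability at least $3/4$. Take medians of $\lceil8\log(2|\mathcal C|/\delta)\rceil$ independent copies. By Hoeffding's inequality [11] and a union bound, all $2|\mathcal C|$ medians are within $\xi$ of their targets with probability at least $1-\delta$.

On this event, $\ell(\hat c)\le3\xi$. Since $Q_d^{\hat c}\in\Phi$, Proposition 1 bounds the final error by $3\Lambda\xi+\xi\le\varepsilon$.

**Cost.** The expected number of queries is at most
$$\lceil8\log(2|\mathcal C|/\delta)\rceil\cdot2H\beta^{d+2}\cdot8\alpha^{2d+4}/\xi^2.$$
Both $\alpha$ and $\beta$ are bounded by a fixed power of $dAH\log(e/\varepsilon)$, and $\Lambda=(AH)^{O(d)}$. This gives the stated bound. The claim about planners follows from §3.2. ∎

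## Appendix D. Analysis of Anchor-PI

In this appendix, $\Phi$ denotes the approximating subspace in Definition 1. By Lemma 1(i), $\mathrm{dist}(Q^\pi,\Phi)\le\zeta\le\eta^7$ for every stationary $\pi$. Note also that $48d^3H\eta^3\le1$.

### D.1 A volume bound

The following lemma controls the number of anchor columns, the number of anchor rows and the depth of exploration. Its proof is a maximal-volume argument, as in [3, 10].

**Lemma 6.** Let $f_1,\dots,f_k\in\mathbb R^{\mathcal Z}$ satisfy $\|f_j\|\le2KH$ and $\mathrm{dist}(f_j,\Phi)\le2K\zeta$. Then $k\le7d$ under either of these conditions:

(a) for every $j$ and every $w$ with $\|w\|_1\le K$, we have $\|f_j-\sum_{i<j}w_if_i\|>\theta$;

(b) there are pairs $z_j$ such that $|f_j(z_j)|>\eta$ and $|f_i(z_j)|\le3\theta$ for all $i<j$.

*Proof.* Condition (b) implies (a), since $\eta-3K\theta=\eta/2\ge\theta$. Assume (a), and let $\tilde f_j\in\Phi$ be nearest to $f_j$. Then $\|\tilde f_j\|\le4KH$. As $(K+1)2K\zeta\le\theta/2$, the $\tilde f_j$ satisfy (a) with $\theta/2$ in place of $\theta$. If $\Phi=\{0\}$, this forces $k=0$, so assume $\dim\Phi\ge1$.

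Fix a determinant on $\Phi$, and let $\rho=\theta/(2K)$. Let $D_j>0$ be the largest absolute determinant of $\dim\Phi$ vectors chosen from
$$\{\tilde f_1,\dots,\tilde f_j\}\cup\{f\in\Phi:\|f\|\le\rho\}.$$

Expand $\tilde f_j$ in a basis attaining $D_{j-1}$. By Cramer's rule, every coefficient is at most $D_j/D_{j-1}$ in absolute value. Suppose that this ratio is at most $K/d$. Then the coefficients have $\ell_1$ norm at most $K$, and the basis vectors taken from the ball contribute a vector of norm at most $K\rho=\theta/2$. This contradicts the separation of $\tilde f_j$ from its predecessors.

Thus $D_j/D_{j-1}>K/d=1/\eta$ for every $j$. It follows that
$$\eta^{-k}\le\frac{D_k}{D_0}\le\Big(\frac{4KH}\rho\Big)^d=\Big(\frac{48d^3H}{\eta^4}\Big)^d\le\eta^{-7d}.\qquad∎$$

### D.2 Local accuracy implies near-optimality

Fix the policies and weights of one round. Define increasing sets of states by
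$$\mathcal B_0=\{s:|Q^{\pi_t}(s,a)-\widetilde Q_t(s,a)|>3\eta\text{ for some }a\text{ and }t\le n\},$$
$$\mathcal B_{j+1}=\mathcal B_j\cup\{s:(G^{\pi_t}\mathbf 1_{\mathcal B_j})(s,a)>\lambda\text{ for some }a\text{ and }t\le n+1\}.$$
Let $\bar Q$ and $\bar V$ be the averages of $Q^{\pi_t}$ and $V^{\pi_t}$ over $t\le n$.

**Lemma 7.** If $s_0\notin\mathcal B_m$, then $0\le Q^\star(z_0)-\bar Q(z_0)\le18H^2\eta$.

*Proof.* The lower bound is immediate. We prove the upper bound in three steps.

*Step 1: small advantages outside $\mathcal B_1$.* Each estimate used by $\pi_{t+1}$ has root-mean-square error at most $\eta/(2\sqrt A)$. The expected largest error over the actions is then at most $\eta/2$. Hence $\pi_{t+1}\widetilde Q_t\ge\max_a\widetilde Q_t(\cdot,a)-\eta$ at every state. Outside $\mathcal B_0$, this gives
$$\pi_{t+1}Q^{\pi_t}\ge\max_aQ^{\pi_t}(\cdot,a)-7\eta.\tag{8}$$
In particular, $(\pi_{t+1}-\pi_t)Q^{\pi_t}\ge-7\eta-H\mathbf 1_{\mathcal B_0}$ everywhere.

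Let $s\notin\mathcal B_1$. By (1), for every $a$,
$$Q^{\pi_{t+1}}(s,a)-Q^{\pi_t}(s,a)\ge-7H\eta-H\lambda\ge-8H\eta.$$
Together with (8), this yields $\max_aQ^{\pi_t}(s,a)\le V^{\pi_{t+1}}(s)+15H\eta$. Averaging over $t$ and using $H/n\le H\eta$, we get
$$\max_a\bar Q(s,a)\le\bar V(s)+16H\eta\qquad\text{for }s\notin\mathcal B_1.\tag{9}$$

*Step 2: repairing the policies.* For $1\le j\le m$, let $\pi_{t,j}$ be an optimal policy of the MDP in which $\pi_t$ must be followed outside $\mathcal B_j$. Its values dominate those of $\pi_t$, and on $\mathcal B_j$ it is greedy with respect to $Q^{\pi_{t,j}}$. Let $\bar Q_j$ and $\bar V_j$ be the averages of its value functions over $t\le n$. Put $g_j=\bar Q_j-\bar Q$, so that $0\le g_j\le H$ and $\mathrm{dist}(g_j,\Phi)\le2\zeta$.

The second form of (1) gives $Q^{\pi_{t,j}}-Q^{\pi_t}\le HG^{\pi_t}\mathbf 1_{\mathcal B_j}$. Thus $g_j\le H\lambda=3\theta$ at states outside $\mathcal B_{j+1}$.

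Suppose that for each $j\le m$ there were a pair $z_j$, with state outside $\mathcal B_j$, such that $g_j(z_j)>\eta$. For $i<j$ we have $\mathcal B_{i+1}\subseteq\mathcal B_j$, and so $g_i(z_j)\le3\theta$. Lemma 6(b) would give $m\le7d$, which is false. Hence there is $j\le m$ such that $g_j\le\eta$ at all states outside $\mathcal B_j$.

*Step 3: a global bound.* Fix this $j$. On $\mathcal B_j$, greediness gives $\max_a\bar Q_j(\cdot,a)\le\bar V_j$. Outside $\mathcal B_j$, inequality (9) and $\bar V\le\bar V_j$ give $\max_a\bar Q_j(\cdot,a)\le\bar V_j+17H\eta$.

Since $\bar Q_j=r+\gamma P\bar V_j$, iterating the Bellman optimality operator gives $V^\star\le\bar V_j+17H^2\eta$. Therefore $Q^\star\le\bar Q_j+17H^2\eta$. Finally, $s_0\notin\mathcal B_j$, so $\bar Q_j(z_0)\le\bar Q(z_0)+\eta$. ∎

### D.3 Proof of Theorem 3

The abort rule allows at most $m$ rounds, so at most $(A/\eta)^{O(d)}$ estimates $\widehat Q_t(z)$ are requested. By Hoeffding's inequality, $\mathrm{poly}(A/\eta)$ fresh rollouts per estimate make all of them accurate to $\theta/(2K)$ with probability at least $7/8$. On this event, every estimated residual is within $\theta$ of the true residual, and the following two bounds hold.

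**Anchor columns.** An index $t$ is added only when the linear program is infeasible. In that case, $Q^{\pi_t}$ is at distance more than $\theta$ from every combination of the earlier anchors with $\|w\|_1\le K$. Lemma 6(a) gives $|\mathcal J|\le7d$.

**Anchor rows.** Suppose that round $k$ adds the pair $z_k$ because of index $t$, and let $h_k=Q^{\pi_t}-\widetilde Q_t$. Then $|h_k(z_k)|>\eta$, and $|h_k(z_i)|\le3\theta$ for $1\le i<k$. Also $\|h_k\|\le2KH$ and $\mathrm{dist}(h_k,\Phi)\le2K\zeta$. Lemma 6(b), applied in reverse order, gives $|\mathcal I|\le7d$. The algorithm therefore does not abort.

**Exploration.** By (2), a leg starting in $\mathcal B_{j+1}\setminus\mathcal B_j$ ends in $\mathcal B_j$ with probability at least $p$. If $s_0\in\mathcal B_m$, each probe thus records a state of $\mathcal B_0$ with probability at least $p^m$. The probability that some round has $s_0\in\mathcal B_m$ but records no such state is at most $m\cdot1/(8m)=1/8$.

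When the estimates are accurate, recording a state of $\mathcal B_0$ triggers a new round. Hence, with probability at least $3/4$, the estimates are accurate and the final round has $s_0\notin\mathcal B_m$. By Lemma 7, the error of the output is then at most $19H^2\eta\le\varepsilon$.

**Cost.** Let $C_k$ bound the expected cost of one action of a policy that was defined while $|\mathcal J|\le k$. Such a policy rolls out only policies that were defined while $|\mathcal J|\le k-1$. Thus $C_0=O(A)$ and $C_k\le\mathrm{poly}(A/\eta)(1+C_{k-1})$, so $C_{7d}=(A/\eta)^{O(d)}$. The algorithm itself starts $(A/\eta)^{O(d)}$ rollouts and solves at most $mn$ linear programs of size $O(d)$. The total cost is $(A/\eta)^{O(d)}=(dAH/\varepsilon)^{O(d)}$. ∎

## Appendix E. Proof of Theorem 4

### E.1 The instances

In this appendix, let $p=m/H$, $q=m^2/H$ and $\chi=4e^4\varepsilon/H\le1/4$. Note that $\gamma\ge1/2$. Every state other than the root $s_0$ has four hidden attributes:

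- a *level* $k\in\{0,\dots,m\}$;
- a *type* $y\in\{0,1,2\}$, with $y\ne0$ at level $0$;
- a *key* $b\in\mathcal A$;
- a *mark* $\omega\in\{0,1\}$.

There are $N$ states for each combination of attributes. Their visible labels are assigned by a uniformly random permutation. To *move to $(k,y)$* means to draw a uniform key and an independent Bernoulli$(q)$ mark, and then to move to a uniformly chosen state with these four attributes.

At level $k\ge1$ the reward is zero. On action $a$, let $y'=0$ if $a\ne b$, or if $y=1$ and $\omega=1$. Otherwise let $y'=y$. With probability $1-p$, move to $(k,y')$. With probability $p$, move to $(k-1,2)$ if $y'\ne0$, and to $(k-1,1)$ if $y'=0$.

At level $0$, every action moves to $(0,y)$ and earns reward $\mathbf 1\{y=2\}$.

The root has reward zero, and its transitions depend on a sign $\sigma\in\{\pm1\}$. Action $1$ moves to $(m,2)$ with probability $\frac12+\sigma\chi$. Every other action does so with probability $\frac12-\sigma\chi$. In the remaining cases the move is to $(m,1)$. We take $z_0=(s_0,1)$.

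Every transition law is a mixture of the $3m+2$ laws indexed by $(k,y)$. The kernel therefore has rank at most $3m+2$.

### E.2 The value gap

The successive levels, keys and marks do not depend on the actions. The next type is nondecreasing in the current type, and playing the key maximizes it. Always playing the key is therefore optimal below the root.

Under this policy, a start from $(m,2)$ reaches level $0$ with type $2$. A start from $(m,1)$ reaches level $0$ with type $1$ exactly when a marked state is visited at every level $1,\dots,m$. Let $\tau\sim\mathrm{Geometric}(p)$ be the time spent at one level, and put $\bar p=p\gamma+1/H$. The difference between the expected optimal values of the two starts is
$$\Gamma=H\Big(\mathbb E\big[\gamma^\tau(1-(1-q)^\tau)\big]\Big)^m=H\left(\frac{p\gamma}{\bar p}\cdot\frac q{q+(1-q)\bar p}\right)^m.$$
We have $\bar p/(p\gamma)\le1+2/m$ and $\bar p/q\le2/m$. Hence $\Gamma\ge H(1+2/m)^{-2m}\ge e^{-4}H$.

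Changing $\sigma$ changes $Q^\star(z_0)$ by $2\chi\gamma\Gamma\ge4\varepsilon$. The same quantity is the loss from a suboptimal action at the root. An $\varepsilon$-optimal planner thus plays an optimal action at the root with probability at least $3/4$. Either kind of algorithm in the theorem therefore identifies $\sigma$ with probability at least $3/4$.

### E.3 Reduction to a tree

Suppose that the expected number of queries is at most $T$ on every instance. Stop the algorithm if it attempts more than $n=\lfloor12T\rfloor$ queries. It still identifies $\sigma$ with probability at least $2/3$, so the laws of its output under the two signs are at total variation distance at least $1/3$.

Expose the random labelling as labels are encountered. Except with probability $O(n^2/N)$, every returned state is new, and its label is uniform among the unused labels. If the algorithm queries an unseen label, the attributes of that label are uniform up to total variation $O(n/N)$. The algorithm can simulate such a state and its descendants by itself, because their law does not involve $\sigma$.

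For large $N$, we may therefore work in the model where each query creates a fresh child in a tree rooted at $s_0$. In this model the two output laws are at distance at least $1/4$. We disclose the level of every node for free. The hidden variables are the keys, the marks and the types of the root's children. They are independent of one another and of the levels, and only the last group depends on $\sigma$.

### E.4 Information passes through each level slowly

Call a node an *entry* if its parent is the root or lies at a higher level. Let $v$ be an entry at level $k-1$, where $1\le k\le m$. Let $v_1,\dots,v_l$ be its ancestors at level $k$, from top to bottom, and let $a_i$ be the action taken at $v_i$ on the path to $v$. The transition rules give three cases:

1. If some $a_i$ is not the key of $v_i$, then $v$ has type $1$.
2. If every $a_i$ is the key and no $v_i$ is marked, then $v$ has type $2$.
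3. Otherwise, $v$ has the same type as the entry $v_1$.

We *resolve* $v$ by disclosing, for $i=1,2,\dots$, whether $a_i$ is the key of $v_i$, and stopping at the first mismatch. A node is *opened*, meaning that its key and mark are disclosed, as soon as a comparison there succeeds or $\lceil A/2\rceil$ distinct actions have been compared there. A comparison is *fresh* if its node is unopened and its action has not been compared at that node before.

If the scan finds no mismatch, all the $v_i$ are open. If one of them is marked, we go on to resolve $v_1$, unless it is already resolved. An entry at level $m$ is resolved by disclosing its type. Finally, we resolve every level-$0$ entry when it is created. The disclosures then determine every reward that the algorithm observes.

Given the past disclosures, the key of an unopened node is uniform over at least $\lfloor A/2\rfloor+1$ actions. Its mark is still an independent Bernoulli$(q)$ variable. A fresh comparison therefore succeeds with conditional probability at most $\min\{1/2,2/A\}$.

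Let $R_k$, $X_k$ and $O_k$ count the resolved entries, the fresh comparisons and the opened nodes at level $k$. These variables are bounded. For $1\le k\le m$, the following hold under either sign.

- Each failed fresh comparison ends one of the $R_{k-1}$ scans at level $k$. Hence $\mathbb EX_k\le2\,\mathbb ER_{k-1}$.
- A node is opened by a success or by $\lceil A/2\rceil$ fresh comparisons. Hence $\mathbb EO_k\le(4/A)\,\mathbb EX_k$.
- Every resolved entry at level $k$ has an opened marked node among itself and its descendants at level $k$. These sets of nodes are disjoint for different entries. Hence $\mathbb ER_k\le q\,\mathbb EO_k$.

Since $R_0\le n$, we conclude that $\mathbb ER_m\le(8q/A)^mn$.

Only the $R_m$ disclosed types at level $m$ have a conditional law that depends on $\sigma$. Each contributes
$$\mathrm{kl}\big(\tfrac12+\chi,\tfrac12-\chi\big)\le16\chi^2$$
to the relative entropy between the two transcripts. The chain rule and Pinsker's inequality give
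$$\frac18\le16\chi^2\Big(\frac{8q}A\Big)^mn.$$
Substituting $q=m^2/H$, $\chi=4e^4\varepsilon/H$ and $n\le12T$ proves the theorem. ∎
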